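# The Exponential Price of One Channel in Deep CNN Classification on Spheres

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deep convolutional neural networks (CNNs) with one channel and short filters are known to be efficient when their size is measured by the number of parameters. Margin bounds depend instead on the product of the norms of the layers, which the known constructions do not control. We determine how large this product must be. To approximate a quadratic spherical harmonic in $d$ variables, a product $\exp(\Theta(d))$ is necessary and sufficient in the uniform norm, and a product $\exp(d^{1/2+o(1)})$ is necessary and sufficient in $L_p$ for every $p<\infty$. The lower bounds hold for all depths, filters and biases. With two channels, a product $O(d^2)$ suffices. As a consequence, there is a noise-free classification problem on the sphere for which norm-regularized hinge loss minimization needs $\exp(\Omega(\sqrt d))$ samples to reach a nontrivial generalization error with one channel, and polynomially many with two. The bounds in the mean follow from a compression theorem: a one-channel network of norm $K$ passes only $O(\log^2K)$ bits between distant parts of its input, whatever its depth and the dimension.**

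***Index Terms*—convolutional neural networks, classification, norm constraints, lower bounds, sample complexity, spherical analysis.**

## I. Introduction

In binary classification, a real function $f$ on an input space $X$ is learned from a sample of a probability measure $\rho$ on $X\times\{-1,1\}$, and its sign is used to predict labels. The **misclassification error** $\mathcal R(\operatorname{sgn}f)=\operatorname{Prob}\{\operatorname{sgn}f(x)\ne y\}$ is usually estimated through the **generalization error** for the hinge loss,

$$\mathcal E(f)=\int(1-yf(x))_+\,d\rho .$$

If $\pi$ denotes truncation to $[-1,1]$, then $\mathcal R(\operatorname{sgn}f)\le\mathcal E(\pi f)\le\mathcal E(f)$. A small generalization error requires a margin, and norm-based bounds [2], [3], [11] charge for this margin through the product of the norms of the layers of $f$. We study this product for the convolutional networks used by Feng, Huang and Zhou [9] on the sphere $X=\mathbb S^{d-1}$.

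Fix a filter length $S\ge2$ and let $\sigma(t)=\max\{t,0\}$. For filters $w^{(j)}$ supported in $\{0,\dots,S\}$, let $T^{(j)}y=w^{(j)}*y$ be the full convolution, which lengthens a vector by $S$ entries. A **one-channel deep CNN** starts from $h^{(0)}(x)=x$ and computes

$$h^{(j)}(x)=\sigma\big(T^{(j)}h^{(j-1)}(x)-b^{(j)}\big),\qquad j=1,\dots,J,\tag{1}$$

with arbitrary bias vectors $b^{(j)}\in\mathbb R^{d+jS}$. The **downsampling** operator $\mathfrak D_d$ keeps the entries whose index is a multiple of $d$. Two fully connected layers of arbitrary widths follow, and the output is

$$f(x)=c^{(J+2)}\cdot\sigma\Big(F^{(J+2)}\sigma\big(F^{(J+1)}\mathfrak D_dh^{(J)}(x)-b^{(J+1)}\big)-b^{(J+2)}\Big)-A.\tag{2}$$

We call the map $h^{(J)}\mapsto f$ the head of the network. Writing $\|F\|$ for the largest absolute row sum of a matrix, we define the **norm** of the network by

$$\mathcal K(f)=\|c^{(J+2)}\|_1\,\|F^{(J+2)}\|\,\|F^{(J+1)}\|\prod_{j=1}^J\|w^{(j)}\|_1.\tag{3}$$

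The **spectral norm** $\mathcal K_2(f)$ is the same product formed with Euclidean operator norms, where convolution acts on $\ell_2(\mathbb Z)$. Both quantities depend on the parameters and not only on the function they represent.

A **two-channel** network is defined in the same way, starting from $(x,0)$ and using a $2\times2$ array of filters in each layer. Such a layer contributes its largest absolute row sum to (3).

The product of the filter norms plays a visible role in [9]. It sets the size of the biases in the approximating network, and a worst-case bound for it enters the covering number estimate. That construction uses the convolutional layers only in their linear regime, by factoring one long filter into short ones. One could therefore hope that additional depth, or real use of the activation, would keep the product small. We show that neither does.

## II. Main Results

Let $n=\lfloor d/3\rfloor$. Write $x=(u,\bar x,v)$, where $u$ consists of the first $n$ coordinates and $v$ of the last $n$. Our target is the spherical harmonic of degree two

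$$f_*(x)=\langle u,v\rangle .$$

We use $|\cdot|$ for the Euclidean norm, $\mu$ for the uniform probability measure on $\mathbb S^{d-1}$, and $\|\cdot\|_p$ for the norm of $L_p(\mu)$. Positive constants $c,C$ depend only on $S$ unless stated otherwise. All statements are for $d$ above a threshold that depends on the same quantities as the constants.

### A. Approximation by deep CNNs of bounded norm

*Theorem 1:* Let $1\le p\le\infty$ and $0<\varepsilon<1$. Let $K_p(d)$ be the infimum of $\mathcal K(f)$ over all one-channel networks, of any depth and widths, with $\|f-f_*\|_p\le\varepsilon\|f_*\|_p$. Then, with constants depending only on $S$, $p$ and $\varepsilon$,

$$cd\le\log K_\infty(d)\le Cd,\tag{4}$$

$$c\sqrt d\le\log K_p(d)\le C\sqrt d\,\log d\qquad(p<\infty).\tag{5}$$

A two-channel network of depth $d^2$ attains the same accuracy with $\mathcal K(f)\le11d^2$.

Thus the passage from uniform to $L_p$ approximation, made in [9] to accommodate discontinuous targets, changes the exponent even for a quadratic polynomial.

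The upper bound in (5) is a case of a general result. No shallow network and no input distribution can force a substantially larger overhead.

*Theorem 2:* Let $g(x)=c_g\cdot\sigma(F_gx-b_g)-A_g$ and $\mathcal K(g)=\|c_g\|_1\|F_g\|$. For every Borel probability measure $\nu$ on $\mathbb S^{d-1}$ and $0<\varepsilon<1/2$, there is a one-channel network $f$ with

$$\mathcal K(f)\le\mathcal K(g)\exp\big(C\sqrt d\,\log(d/\varepsilon)\big)$$

such that $|f-g|\le3\mathcal K(g)$ on the sphere, and $|f-g|\le\varepsilon\mathcal K(g)$ outside a set of $\nu$-measure at most $\varepsilon$.

The lower bounds of Theorem 1 are proved in Sections IV and V. The constructions are in the appendices.

### B. Lower bounds for classification

Consider first the classes $X_\pm=\{(u,0,\pm u):|u|^2=1/2\}$. They are orthogonal great subspheres, at distance $\sqrt2$ from each other.

*Theorem 3:* If a one-channel network of depth $J$ satisfies $f\ge1$ on $X_+$ and $f\le-1$ on $X_-$, then

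$$\mathcal K(f)\ge ce^{cd},\qquad\mathcal K_2(f)\ge c\exp\Big(c\min\Big\{d,\frac{d^S}{J^{S-1}}\Big\}\Big).$$

There is such a network of depth $O(d)$ for which both norms are at most $e^{Cd}$.

Next let $x$ have law $\mu$ and let $y=\operatorname{sgn}f_*(x)$. This problem has no label noise. For a sample $\mathbf z$ of size $\mathcal M$, let $\mathcal E_{\mathbf z}$ be the empirical hinge loss. Given a depth $J$ and $\lambda>0$, let $f_{\mathbf z}$ be any network for which

$$\mathcal E_{\mathbf z}(f)+\lambda\mathcal K(f)\tag{6}$$

is at most twice its infimum over all widths and parameters. Note that the zero function has generalization error $1$.

*Theorem 4:* Let $0<\varepsilon<1$. There are positive constants $\kappa,c,C$, depending only on $S$ and $\varepsilon$, for which the following hold.

(i) Every one-channel network with $\mathcal K(f)\le e^{\kappa\sqrt d}$ satisfies

$$\mathcal E(\pi f)\ge1-\varepsilon,\qquad\operatorname{Prob}\{yf(x)<1\}\ge\frac{1-\varepsilon}2 .$$

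(ii) With one channel and $\mathcal M\le e^{\kappa\sqrt d/4}$, with confidence $1-1/d$ we have $\mathcal E(\pi f_{\mathbf z})\ge1-\varepsilon$ for all $J$ and $\lambda$ simultaneously.

(iii) With two channels, $J=d^2$, $\lambda=cd^{-5/2}$ and $\mathcal M\ge Cd^{11}$, with confidence $1-1/d$ we have $\mathcal R(\operatorname{sgn}f_{\mathbf z})\le\mathcal E(\pi f_{\mathbf z})\le\varepsilon$.

Theorems 3 and 4 are proved in Sections IV and VI.

### C. The information carried by one channel

The lower bounds in the mean follow from a statement that involves no target function. Entropy means Shannon entropy with natural logarithms.

*Theorem 5:* Let $f$ be a one-channel network, fix $\bar x$, and let $u$ be any random vector with $|u|\le1$. For every integer $1\le L\le cd$ there are a discrete function $\mathfrak m(u)$ of entropy at most $CL^2$ and a function $G$ such that

$$\mathbb E\sup_{|v|\le1}\big|f(u,\bar x,v)-G(\mathfrak m(u),v)\big|^2\le C\,\mathcal K(f)^2\,2^{-L}.$$

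The entropy bound depends neither on the depth nor on the dimension.

### D. Discussion

Zhou proved universality of one-channel CNNs [20], and showed that with downsampling they reproduce fully connected networks using at most eight times as many parameters [21]. Approximation and learning rates were developed in [7], [9], [17], among others. These results count parameters.

Yang, Feng and Zhou [19] obtained rates under a constraint on a product like (3), using six channels. Recently, Zhou and Shi [22] noted that the growth of the biases in the one-channel construction obstructs a sharp entropy estimate, and turned to several channels. To our knowledge, it was not known whether a large norm is forced for nonlinear one-channel networks. Table I summarizes our answer.

**TABLE I. Smallest norm needed to approximate $f_*$**

| Channels | Depth | Error | Norm |
|---|---|---|---|
| one | unrestricted | $L_\infty$ | $\exp(\Theta(d))$ |
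| one | unrestricted | $L_p$, $p<\infty$ | $\exp(d^{1/2+o(1)})$ |
| two | $d^2$ | $L_p$, $p\le\infty$ | $O(d^2)$ |

The exponential lower bounds of Eldan and Shamir [6] and of Parkinson et al. [16] concern networks with one hidden layer. Ours allow every depth. The passage from a norm bound to a sample size bound through cheap interpolation follows [16].

Several other ideas have precedents. Luo et al. [14] described the effective receptive field by a random walk. Loss of information in graph networks is studied in [1], [13], [15], and interactions across a partition of the input in [5]. Our volume estimate and repeated quantization are modelled on the trace formula and the squeezing property for dissipative equations [18]. Here they must work for signed filters that change from layer to layer and may be arbitrarily close to a shift. Lemma 5 is a simple bound of the kind studied in [12], and the digit packing in Appendix B is a form of bit extraction [4].

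The lower bounds in Theorems 1, 3 and 4(i), and Theorem 5, use only the Lipschitz constant of the layers after downsampling. They also hold when the head is a linear functional of all entries of $h^{(J)}$, as in [20]. Our one-channel constructions use general bias vectors in (1), whereas the construction in [9] keeps the biases constant away from the ends.

Since the sign is unchanged by scaling, no norm bound alone can restrict the misclassification error. This is why Theorem 4 concerns hinge losses and margins. It does not exclude learning by unregularized minimization over a small one-channel architecture.

## III. Estimates for a Single Channel

A normalized filter that is not a shift spreads its input like one step of a random walk, and it damps most frequencies. We quantify both effects.

### A. Normalization and spreading

We may assume that no filter vanishes, since otherwise $f$ is constant. By positive homogeneity of $\sigma$, we can rescale filters and biases and move the factors into the head.

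Extend all vectors by zero to $\mathbb Z$ and put $\hat y(\omega)=\sum_ky_ke^{ik\omega}$. We use two normalizations:

- the *$\ell_1$ normalization*, with $\|w^{(j)}\|_1=1$ and $K=\mathcal K(f)$;
- the *spectral normalization*, with $\sup|\hat w^{(j)}|=1$ and $K=\mathcal K_2(f)$.

In both cases, for the Euclidean norm, each convolutional layer is $1$-Lipschitz and the head is $K$-Lipschitz. Give the circle total measure one, and set

$$q_j=1-|\hat w^{(j)}|^2\ge0,\qquad s_j=\int q_j=1-|w^{(j)}|^2\in[0,1].$$

Parseval's identity gives

$$|T^{(j)}y|^2=|y|^2-\int q_j|\hat y|^2.\tag{7}$$

For any inputs $x,x'$ there are diagonal matrices $D_j$, with entries in $[0,1]$, such that

$$h^{(\tau)}(x)-h^{(\tau)}(x')=D_\tau T^{(\tau)}\cdots D_1T^{(1)}(x-x').\tag{8}$$

Let $\xi_j$ be independent random variables with $\operatorname{Prob}\{\xi_j=k\}=|w^{(j)}_k|/\|w^{(j)}\|_1$, and let $m_j=\mathbb E(\xi_1+\dots+\xi_j)$. The window

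$$I_j=\mathbb Z\cap(m_j-n/2,\ m_j+3n/2]$$

contains $2n$ integers. Let $P_j$ be the coordinate projection onto it, and define

$$\beta_\tau=\Big(\prod_{j\le\tau}\|w^{(j)}\|_1\Big)\operatorname{Prob}\Big\{\max_{j\le\tau}|\xi_1+\dots+\xi_j-m_j|\ge n/2\Big\}.$$

This is nondecreasing in $\tau$, because $\|w^{(j)}\|_1\ge1$. For fixed $\bar x$, put

$$U_j(u)=h^{(j)}(u,\bar x,0)-h^{(j)}(0,\bar x,0).$$

*Lemma 1:* Let $\tau\le J$.

(i) For any diagonal matrices $D_j$ with entries in $[0,1]$, the operators

$$D_\tau T^{(\tau)}\cdots D_1T^{(1)}\quad\text{and}\quad P_\tau D_\tau T^{(\tau)}P_{\tau-1}\cdots P_1D_1T^{(1)}P_0,$$

restricted to vectors supported in $\{1,\dots,n\}$, differ by at most $\beta_\tau$ in Euclidean operator norm.

(ii) There is a function $G$, $K$-Lipschitz in its first argument, such that

$$|f(u,\bar x,v)-G(U_\tau(u),v)|\le4K\beta_\tau\qquad(|u|,|v|\le1).$$

(iii) For $\tau=J$, statement (ii) holds with error $5K\beta_J$ and with $U_J$ replaced by a real-valued $1$-Lipschitz function $U_*$ satisfying $U_*(0)=0$.

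*Proof:* Expand the first operator as a sum over $(k_1,\dots,k_\tau)\in\{0,\dots,S\}^\tau$. Each term is a shift followed by a diagonal matrix with entries bounded by $\prod_j|w^{(j)}_{k_j}|$. Inserting the projections replaces some of these entries by zero. On the given vectors it changes nothing if $|k_1+\dots+k_j-m_j|<n/2$ for all $j$. Summing over the other terms proves (i).

For (ii), omit $\bar x$ and the index $\tau$, and consider

$$E=h(u,v)-h(0,v)-h(u,0)+h(0,0).$$

By (8) and (i), applied to the two differences in $u$, the part of $E$ outside $I_\tau$ has norm at most $2\beta_\tau$. The same argument for the two differences in $v$ bounds the part outside $I_\tau+(d-n)$. These windows are disjoint because $d-n\ge2n$, so $|E|\le4\beta_\tau$. Define $G(y,v)$ by feeding $h(0,v)+y$ into the rest of the network.

For (iii), replace $U_J$ by $P_JU_J$ at a further cost $K\beta_J$. Since $2n<d$, the window $I_J$ contains at most one multiple of $d$. Let $U_*$ be the corresponding entry of $U_J$, or zero if there is none. For a linear head, use instead the component of $U_J$ along its coefficient vector. ∎

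*Lemma 2:*

(i) In the $\ell_1$ normalization, if $\Lambda\ge n$ and $\sum_{j\le\tau}s_j\le\Lambda+1$, then $\beta_\tau\le2\exp(-cn^2/\Lambda)$.

(ii) In the spectral normalization, let $a_j=\|w^{(j)}\|_1-\|w^{(j)}\|_\infty\in[0,S]$. Then $s_j\ge ca_j^S$. Moreover, there is $c_0>0$ such that $\sum_{j\le\tau}a_j\le c_0n+S$ implies $\beta_\tau\le Ce^{-cn}$.

*Proof:* By the maximal Bernstein inequality [10], the probability in the definition of $\beta_\tau$ is at most

$$2\exp\Big(-\frac{n^2/4}{2\sum_{j\le\tau}\operatorname{Var}\xi_j+Sn/3}\Big).\tag{9}$$

In the $\ell_1$ normalization, two independent copies of $\xi_j$ differ with probability $s_j$. Hence $\operatorname{Var}\xi_j\le S^2s_j/2$, and (i) follows.

In the spectral normalization, $1\le\|w^{(j)}\|_1\le1+a_j$ and $\operatorname{Var}\xi_j\le S^2a_j$. For every $c_0\le1$, the bound (9) is at most $2e^{-c_1n}$, with $c_1$ independent of $c_0$. The product of the norms is at most $e^{c_0n+S}$. So we may take $c_0=\min\{1,c_1/2\}$.

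It remains to compare $a=a_j$ with $s=s_j$. Put $W(z)=\sum_kw^{(j)}_kz^k$. All Fourier coefficients of the nonnegative function $q_j$ are bounded by $s$. Thus, for $r\ge1$,

$$|W(z)W(1/z)-1|\le(2S+1)s\,r^S\qquad(1/r\le|z|\le r).$$

If $s=0$, then $W$ is a monomial and $a=0$. Otherwise define $r$ by $(2S+1)sr^S=1/2$. If $r<1$, then $s$ is bounded below and the claim follows from $a\le S$.

If $r\ge1$, then $W$ has no zeros in the annulus. It has the form $\gamma\prod(z-\zeta_i)\prod(1-\zeta_i'z)$, with at most $S$ factors and $|\zeta_i|,|\zeta_i'|<1/r$. Jensen's formula gives $|\gamma|\le1$. Hence the coefficients of $W$ are within $(1+1/r)^S-1\le2^S/r$, in $\ell_1$, of those of a monomial. So $a\le2^S/r\le Cs^{1/S}$. ∎

### B. Damping and contraction of volume

*Lemma 3:* Suppose $s_j>0$ and $\eta>0$. The set $\{\omega:q_j(\omega)\le\eta s_j\}$ has measure at most $2\sqrt\eta$ in the $\ell_1$ normalization, and at most $C\eta^{1/(2S)}$ in either normalization.

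*Proof:* Omit $j$. If $\|w\|_1=1$, then

$$q(\omega)=\sum_{k\ne l}|w_kw_l|\,\big[1-\operatorname{sgn}(w_kw_l)\cos((k-l)\omega)\big].$$

The brackets are nonnegative and their weights sum to $s$. Where $q\le\eta s$, brackets of total weight at least $s/2$ are at most $2\eta$. Each bracket is at most $2\eta$ on a set of measure at most $\sqrt\eta$. Markov's inequality gives the first bound.

For the second, assume $\eta<1$ and write $q(\omega)=\gamma\prod_i|e^{i\omega}-\zeta_i|$ with at most $2S$ factors. Then $s\le\gamma\prod_i(1+|\zeta_i|)$. So $q(\omega)\le\eta s$ forces $|e^{i\omega}-\zeta_i|\le\eta^{1/(2S)}(1+|\zeta_i|)$ for some $i$. Now use $|e^{i\omega}-\zeta|\ge(1+|\zeta|)\,|\sin((\omega-\arg\zeta)/2)|$. ∎

*Lemma 4:* Let $k=\lfloor n/4\rfloor$. On vectors supported in $\{1,\dots,n\}$, the $k$th largest singular value of $D_\tau T^{(\tau)}\cdots D_1T^{(1)}$ is at most

$$\exp\Big(-c\sum_{j\le\tau}s_j\Big)+\beta_\tau .$$

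*Proof:* Choose $\eta=\eta(S)$ so that the sets in Lemma 3 have measure at most $1/32$. Let $e_1,\dots,e_k$ be orthonormal and supported in $I_{j-1}$. The function $\sum_i|\hat e_i|^2$ has integral $k$, and by Bessel's inequality it is bounded by $2n\le16k$. If $s_j>0$, at least half of its mass therefore lies where $q_j>\eta s_j$. So in all cases (7) gives

$$\sum_{i=1}^k|T^{(j)}e_i|^2\le k(1-\eta s_j/2).$$

By the arithmetic–geometric mean inequality, the product of the $k$ largest singular values of $T^{(j)}P_{j-1}$ is at most $e^{-\eta ks_j/4}$. This product is the norm of the $k$th exterior power, so it is submultiplicative. The second operator in Lemma 1(i) thus has $k$th singular value at most $\exp(-\eta\sum_js_j/4)$. Lemma 1(i) completes the proof. ∎

## IV. Lower Bounds in the Uniform Norm

We use the following standard fact. If $\varphi$ is an odd Lipschitz map from $\mathbb S^{n-1}$ to a unit sphere, then its $(n-1)$-dimensional Jacobian has mean at least one. Indeed, by the Borsuk–Ulam theorem its image meets every linear subspace of codimension $n-1$ in at least two points. By the spherical Crofton formula [8, 3.2.48], the image has at least the volume of $\mathbb S^{n-1}$. The area formula gives the claim.

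*Proof of Theorem 3:* Take $\bar x=0$. In the $\ell_1$ normalization, let $\tau$ be the first index with $\sum_{j\le\tau}s_j\ge n$. In the spectral normalization, let it be the first with $\sum_{j\le\tau}a_j\ge c_0n$. If there is no such index, put $\tau=J$. In every case Lemma 2 gives $\beta:=\beta_\tau\le Ce^{-cn}$. We may assume $K\beta\le1/8$, since otherwise $K\ge ce^{cn}$.

The margin assumption gives

$$f(u,0,u)-f(-u,0,u)\ge2\qquad(|u|^2=1/2).\tag{10}$$

Suppose there is no index as above, and apply Lemma 1(iii). The odd continuous function $U_*(u)-U_*(-u)$ vanishes somewhere on the sphere $|u|^2=1/2$. There (10) gives $2\le10K\beta$, a contradiction.

So the index exists, and $\sum_{j\le\tau}s_j\ge\Lambda$. Here $\Lambda=n$ in the $\ell_1$ normalization. In the spectral normalization $\Lambda=cn^S/J^{S-1}$, by Lemma 2(ii) and Hölder's inequality. Define the odd map

$$\Phi(\theta)=U_\tau(\theta/\sqrt2)-U_\tau(-\theta/\sqrt2),\qquad\theta\in\mathbb S^{n-1}.$$

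By (10) and Lemma 1(ii), $2\le K|\Phi(\theta)|+8K\beta$. Hence $|\Phi|\ge1/K$.

Outside finitely many hyperplanes, the derivative of $U_\tau$ is a product of the kind treated in Lemma 4. Put $\delta=\min\{1,e^{-c\Lambda}+\beta\}$. Almost everywhere, the derivative of $\Phi$ is a sum of two operators of norm at most one whose $k$th singular values are at most $\delta$. So all its singular values are at most $2$, and those of index at least $2k-1$ are at most $2\delta$.

Passing to $\Phi/|\Phi|$ composes the derivative with a projection and multiplies it by at most $K$. The Jacobian of this odd map is therefore at most $(2K)^{n-1}\delta^{(n-1)/2}$. Its mean is at least one, so $K\ge\frac12\delta^{-1/2}$. This proves both lower bounds. The matching network is given in Appendix A. ∎

*Proof of the lower bound in (4):* We have $\|f_*\|_\infty=1/2$ and $f_*=\pm1/2$ on $X_\pm$. If $\|f-f_*\|_\infty\le\varepsilon/2$, then Theorem 3 applies to $2f/(1-\varepsilon)$. ∎

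## V. Lower Bounds in the Mean

Contraction of volume is not enough here. A quantizer has zero derivative on most inputs and can still retain much information. We work instead with conditional variances, always in the $\ell_1$ normalization.

### A. Proof of Theorem 5

Put $\Lambda=c_2n^2/L$, with $c_2$ so small that the bound in Lemma 2(i) is at most $2^{-L}/16$. For $L\le cd$ with $c$ small enough, we have $\Lambda\ge n$ and $\Lambda\ge2L$.

If $\sum_{j\le J}s_j<\Lambda$, apply Lemma 1(iii) and round $U_*(u)\in[-1,1]$ to a multiple of $2^{-L}$. This has entropy $O(L)$ and gives the required accuracy.

Otherwise let $\tau$ be the first index with $\sum_{j\le\tau}s_j\ge\Lambda$. Then $\beta:=\beta_\tau\le2^{-L}/16$. Put $t=\Lambda/(2L)\ge1$. Since $s_j\le1$, we can divide $\{1,\dots,\tau\}$ into $L$ consecutive groups, in each of which the $s_j$ sum to at least $t$.

*Step 1: Decay of conditional variance.* For a discrete function $\mathfrak m$ of $u$, write

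$$Z_j=U_j-\mathbb E[U_j\mid\mathfrak m],\qquad V_j(\mathfrak m)=\mathbb E|Z_j|^2.$$

If $u'$ is a conditionally independent copy of $u$ given $\mathfrak m$, then $V_j(\mathfrak m)=\frac12\mathbb E|U_j(u)-U_j(u')|^2$. Biases cancel in differences and $\sigma$ is $1$-Lipschitz. So (7) gives

$$V_j(\mathfrak m)\le V_{j-1}(\mathfrak m)-\mathbb E\int q_j|\hat Z_{j-1}|^2.\tag{11}$$

We start with a constant $\mathfrak m$, for which $V_0\le1$. Suppose that just before the $\ell$th group the conditional variance is at most $V=2^{1-\ell}$. We shall refine $\mathfrak m$, adding entropy at most $Cn/\sqrt t$, so that after the group it is at most $V/2$.

*Step 2: A layer where the variance is nearly low-dimensional.* Summing (11) over the group, we find an index $j$ in it with $s_j>0$ and

$$\mathbb E\int q_j|\hat Z|^2\le Vs_j/t,\qquad Z:=Z_{j-1}.$$

Let $\Omega=\{q_j\le16s_j/t\}$, and let $P_\Omega$ be the orthogonal projection of $\ell_2(\mathbb Z)$ onto these frequencies. It preserves real vectors because $\Omega$ is symmetric. Then $\mathbb E|Z-P_\Omega Z|^2\le V/16$. Lemma 1(i) also gives

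$$|Z-P_{j-1}Z|\le2\beta\le\sqrt V/8 .$$

By Lemma 3, $\Omega$ has measure at most $8/\sqrt t$. The squared Hilbert–Schmidt norm of $\Psi=P_{j-1}P_\Omega$ is $2n$ times this measure. So the number $r$ of singular values of $\Psi$ exceeding $1/8$ is at most $Cn/\sqrt t$.

Let $\Pi$ project onto the span of the corresponding left singular vectors. Then $(1-\Pi)\Psi$ has norm at most $1/8$. Since $Z-\Psi Z=(Z-P_{j-1}Z)+P_{j-1}(Z-P_\Omega Z)$ and $\mathbb E|Z|^2\le V$,

$$\big(\mathbb E|Z-\Pi Z|^2\big)^{1/2}\le\Big(\frac18+\frac14+\frac18\Big)\sqrt V=\frac{\sqrt V}2.\tag{12}$$

*Step 3: Quantization.* If $r=0$, no refinement is needed. Otherwise, round the $r$ orthonormal coordinates of $\Pi Z$ to the nearest multiples of $\sqrt{V/r}$, and record the multipliers $N\in\mathbb Z^r$. This vector is a function of $u$. The squared rounding error is at most $V/4$, and $\mathbb E\|N\|_1\le2r$ by the Cauchy–Schwarz inequality.

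Comparison with the law on $\mathbb Z^r$ proportional to $e^{-\|N\|_1}$ bounds the entropy of $N$ by $\mathbb E\|N\|_1+r\log3\le4r$. By (12), the pair $(\mathfrak m,N)$ determines $U_{j-1}$ with mean squared error at most $V/2$. By (11) for the refined function, the conditional variance remains at most $V/2$ in all later layers. This completes the induction.

After $L$ groups we have $V_\tau(\mathfrak m)\le2^{-L}$, and the entropy is at most

$$CLn/\sqrt t=CLn\sqrt{2L/\Lambda}\le CL^2.$$

Finally, replace $U_\tau$ by $\mathbb E[U_\tau\mid\mathfrak m]$ in Lemma 1(ii). The error is at most $4K\beta+K|Z_\tau|$ for all $|v|\le1$. This proves the theorem. ∎

### B. Correlation with the target

*Lemma 5:* Let $1\le p<\infty$ and $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. If $f$ is a one-channel network and $K\ge\max\{1,\mathcal K(f)\}$, then

$$\Big|\int\pi(f)\,\psi(f_*)\,d\mu\Big|\le C\Big(\frac{\log^2(Kd)}d\Big)^{1/4}\|\psi(f_*)\|_2.$$

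*Proof:* Put $L=\lceil2\log_2(Kd)\rceil$. If $L$ is outside the range of Theorem 5, the claim is trivial.

Condition on $\bar x$, $|u|$ and $|v|$. The directions $\theta=u/|u|$ and $\vartheta=v/|v|$ are then independent and uniform on $\mathbb S^{n-1}$. By Theorem 5, we may replace $\pi(f)$ by a function $G(\mathfrak m(\theta),\vartheta)$, bounded by one, with $L_2$ error at most $C/d$.

Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathfrak m$. The Cauchy–Schwarz inequality gives

$$\big|\mathbb E\,G\,\psi(\langle\theta,\vartheta\rangle)\big|^2\le\mathbb E\,\psi(\langle\theta,\vartheta\rangle)\psi(\langle\theta',\vartheta\rangle)\le\mathbb E|\langle\theta,\theta'\rangle|\cdot\mathbb E\,\psi(\langle\theta,\vartheta\rangle)^2.\tag{13}$$

For the last inequality, use homogeneity to replace $\vartheta$ by a standard Gaussian vector. For standard normal variables with correlation $t$, the Hermite expansion shows that their images under an odd function have correlation at most $|t|$.

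For a fixed unit vector $e$, the even moments of $\sqrt n\langle\theta,e\rangle$ are at most those of a standard normal variable. Hence $\mathbb E\exp(n\langle\theta,e\rangle^2/4)\le\sqrt2$. On a value of $\mathfrak m$ with probability $P$, the conditional density of $\theta$ is at most $1/P$. Jensen's inequality then gives

$$\mathbb E[\langle\theta,\theta'\rangle^2\mid\mathfrak m]\le\frac4n\log\frac{\sqrt2}P.$$

Averaging and using the entropy bound yields $\mathbb E\langle\theta,\theta'\rangle^2\le CL^2/n$. Insert this in (13), take square roots, multiply by $(|u||v|)^{p-1}$, and average over the conditioning. ∎

*Proof of the lower bound in (5):* Put $\bar f_*=\sqrt d\,f_*$. Represent $x$ as a normalized Gaussian vector. Then $\bar f_*$ converges in law to a centered normal variable of variance $1/3$, and $\|\bar f_*\|_q$ is bounded above and below, uniformly in $d$, for each finite $q\ge1$.

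Suppose $\|f-f_*\|_p\le\varepsilon\|f_*\|_p$, and put $\bar f=\Theta\,\pi(\sqrt d f/\Theta)$. For a sufficiently large constant $\Theta=\Theta(p,\varepsilon)\ge1$,

$$\|\bar f-\bar f_*\|_p\le\varepsilon\|\bar f_*\|_p+\|(|\bar f_*|-\Theta)_+\|_p\le\frac{1+\varepsilon}2\|\bar f_*\|_p.$$

Hölder's inequality gives

$$\int\bar f\,\psi(\bar f_*)\,d\mu\ge\frac{1-\varepsilon}2\|\bar f_*\|_p^p\ge c.$$

Apply Lemma 5 to $\sqrt d f/\Theta$ with $K=\max\{1,\sqrt d\,\mathcal K(f)\}$. It follows that $\log^2(Kd)\ge cd$, and hence $\log\mathcal K(f)\ge c\sqrt d$. ∎

## VI. Generalization Error Bounds

*Proof of Theorem 4:* (i) We have $\mathcal E(\pi f)=1-\mathbb E[y\,\pi f(x)]$. By Lemma 5 with $p=1$, the expectation is at most $C(\kappa+d^{-1/2}\log d)^{1/2}$. This is at most $\varepsilon$ for small $\kappa$ and large $d$. The second assertion follows from

$$\mathbb E[y\,\pi f(x)]\ge1-2\operatorname{Prob}\{yf(x)<1\}.$$

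(ii) The last coordinate $x_d$ has density at most $\sqrt d$. So with probability at least $1-1/d$, its sample values are separated by $\gamma=\mathcal M^{-2}d^{-3/2}$.

At any depth, identity filters deliver $x_d$, up to a constant, to the head. The head can interpolate the labels by a linear spline with $\mathcal M$ knots and slopes at most $2/\gamma$. This gives a network with zero empirical loss and norm at most $4\mathcal M/\gamma$. By (6),

$$\mathcal K(f_{\mathbf z})\le8\mathcal M^3d^{3/2}\le e^{\kappa\sqrt d},$$

and (i) applies.

(iii) Choose $\gamma=\gamma(\varepsilon)>0$ such that $\mu\{\sqrt d\,|f_*|\le2\gamma\}\le\varepsilon/16$ for large $d$. In the two-channel network of Appendix A, the first fully connected layer produces a function $g$ within $\gamma/\sqrt d$ of $f_*$. Use the second to compute $f_0=\pi(\sqrt d\,g/\gamma)$, by means of $\pi(t)=\sigma(t+1)-\sigma(t-1)-1$. Then

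$$\mathcal E(f_0)\le\varepsilon/8,\qquad\mathcal K(f_0)\le K_0:=Cd^{5/2}.$$

Take $\lambda=\varepsilon/(8K_0)$. By Hoeffding's inequality, $\mathcal E_{\mathbf z}(f_0)\le\varepsilon/4$ with confidence $1-1/(2d)$. On this event,

$$\mathcal E_{\mathbf z}(\pi f_{\mathbf z})\le3\varepsilon/4,\qquad\mathcal K(f_{\mathbf z})\le6K_0.\tag{14}$$

It remains to bound the complexity of networks of norm at most $6K_0$. Normalize every hidden layer to have absolute row sums at most one. Each pre-activation then differs from its value at $x=0$ by at most one. If that value is outside $[-1,1]$, move it to the nearest endpoint by changing the bias. The output of the unit changes by a constant on the sphere, which the next biases absorb. Proceeding layer by layer, we may assume that all hidden biases are bounded by $2$. Without changing $\pi f$, we may also assume $|A|\le12K_0+1$.

Append the constant $D=J+3$ to the input and carry it through the layers. This removes the hidden biases and gives row sums at most $1+2/D$. By [11, Theorem 2], bias-free ReLU networks of depth $D$, with row sums at most $M_j$ and inputs in $[-D,D]^{d+1}$, have Rademacher complexity at most

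$$2D\Big(\prod_jM_j\Big)\sqrt{\frac{D+1+\log(d+1)}{\mathcal M}}.$$

Here this is at most $Cd^{11/2}/\sqrt{\mathcal M}$. Contraction and the bounded differences inequality now give $\mathcal E(\pi f)\le\mathcal E_{\mathbf z}(\pi f)+\varepsilon/4$ throughout the class, with confidence $1-1/(2d)$, once $\mathcal M\ge Cd^{11}$. Together with (14), this proves (iii). ∎

## VII. Conclusion

Depth can replace channels when parameters are counted, but not when the product (3) is controlled. For a quadratic spherical harmonic, one channel requires norm $\exp(\Theta(d))$ for uniform approximation and $\exp(d^{1/2+o(1)})$ for approximation in the mean. Two channels require only a polynomial norm. The gap carries over to the sample size of norm-regularized hinge loss minimization.

We leave open the logarithmic factor in (5), and the sharpness of the spectral bound in Theorem 3 at depths much larger than $d$.

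## Appendix A: Structure of the Networks for Uniform Approximation

We identify a filter with its generating polynomial. A real polynomial $\prod_{i=1}^k(1-\zeta_iz)$ with $|\zeta_i|\le1$ splits into real factors of degree at most two, whose $\ell_1$ norms have product at most $2^k$. This is the factorization used in [20].

Inputs range over a compact set, and the next bias can remove any input-independent offset. We therefore describe entries only up to such offsets. After each convolution, a suitable bias lets each unit separately leave its entry unchanged, add a constant, set it to zero, or replace it by its maximum with a constant.

The next lemma applies nonlinear functions to all coordinates without a second channel.

*Lemma 6:* Suppose a layer holds $y_1,\dots,y_N\in[-2,2]$ and zeros elsewhere. Let $g_i(t)=\sum_\ell\gamma_{i\ell}\,\sigma(t-t_{i\ell})$ have knots in $[-2,2]$, and let $\Gamma\ge\sum_{i,\ell}|\gamma_{i\ell}|$. For $0<\eta\le1/\Gamma$, there are further layers, with filter norms of product at most $e$, after which position $i+1$ holds

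$$\eta g_i(y_i)+O(\eta^2\Gamma^2),\qquad i=1,\dots,N,$$

and all other positions hold zero. The implied constant is absolute.

*Proof:* Perform stages $i=N,N-1,\dots,1$. In stage $i$, go through the knots $t_{i\ell}$ in increasing order. For each knot:

1. Use the identity filter and replace entry $i$ by its maximum with $t_{i\ell}$.
2. Apply the filter $1+\eta\gamma_{i\ell}z$ and subtract $\eta\gamma_{i\ell}t_{i\ell}$ from entry $i+1$.

End the stage by setting entry $i$ to zero. After the last stage, clear all positions other than $2,\dots,N+1$.

The filter norms have product at most $e^{\eta\Gamma}\le e$. All entries remain bounded by $2e^{2\eta\Gamma}\le15$, so step 2 changes any entry by $O(\eta|\gamma_{i\ell}|)$. Until entry $i$ is cleared, it is therefore within $O(\eta\Gamma)$ of its ideal value, which is first $y_i$ and then successively $\max\{y_i,t_{i\ell}\}$. After it is cleared, it stays $O(\eta\Gamma)$.

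Entry $i+1$ is zero at the start of stage $i$. During that stage it receives

$$\sum_\ell\eta\gamma_{i\ell}\big(\max\{y_i,t_{i\ell}\}-t_{i\ell}+O(\eta\Gamma)\big)=\eta g_i(y_i)+O(\eta^2\Gamma^2).$$

Later it receives only multiples of entry $i$, of total size $O(\eta^2\Gamma^2)$. ∎

Every piecewise linear interpolant of $t^2$ on $[-2,2]$ has the form

$$4+\sum_\ell\gamma_\ell\,\sigma(t-t_\ell),\qquad\sum_\ell|\gamma_\ell|\le12,\tag{15}$$

however fine the mesh is.

*Proof of the upper bound in (4):* Put $k=d-n$ and apply $1+z^k$ to $x$. For $1\le i\le n$, the resulting vector satisfies $y_i=u_i$, $y_{k+i}=u_i+v_i$ and $y_{2k+i}=v_i$. Hence

$$f_*(x)=\frac12\sum_{i=1}^n\big(y_{k+i}^2-y_i^2-y_{2k+i}^2\big).$$

Approximate these squares by (15), with total error at most $\varepsilon/4$. Apply Lemma 6 with $N=2d-n$ and $\Gamma=Cd$. Then apply $1+z+\dots+z^{2d-1}$, which puts the sum of all entries at position $2d$.

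The head divides this entry by $\eta$ and adds a constant. The additional error is $O(\eta d^3)$, so $\eta=c\varepsilon d^{-3}$ suffices. The norm is at most $C\,2^{3d}d^3/\varepsilon$. ∎

*The network in Theorem 3:* Apply $1+z^{d-n}$ and keep only the entries $u_i+v_i$. Apply $1-z$, take positive parts, and sum at position $2d$ as above. The sum is half the total variation of the vector $u+v$ extended by zeros. It vanishes on $X_-$, and on $X_+$ it is at least $\|u+v\|_\infty\ge\sqrt{2/n}$. An affine map of slope $\sqrt{2n}$ gives the required margins. The depth is $O(d)$ and both norms are at most $e^{Cd}$. ∎

*The two-channel network in Theorem 1:* Use (15) in $f_*=\frac14\sum_i\big((u_i+v_i)^2-(u_i-v_i)^2\big)$. This gives, to any uniform accuracy, a shallow approximant $g$ with $\mathcal K(g)\le12n\le4d$.

Let the first channel shift by one position in each layer. Let the second copy itself and, in layers $s(d-1)+1$ for $s=1,\dots,d$, also add $1/d$ times the incoming first channel. The layer norms have product at most $(1+1/d)^d\le e$. For $1\le\ell\le d$, position $\ell d$ of the second channel finally holds

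$$\frac1d\sum_{s=1}^dx_{(\ell-s)d+s}=\frac{x_\ell}d.$$

The head can now evaluate $g$, and the total norm is at most $4ed^2\le11d^2$. ∎

## Appendix B: Proof of Theorem 2

We quantize the coordinates, pack them into $m=\lceil\sqrt d\rceil$ numbers, and let these numbers diffuse to the positions kept by downsampling.

*Step 1: Quantization.* Put $B=\lceil2/\varepsilon\rceil+1$ and $t_\ell=-1+(\ell+\theta)\varepsilon$ for $0\le\ell\le B-2$, where $\theta\in[0,1)$. Let $\chi$ be the sum of the ramps rising from $0$ to $1$ on the intervals $[t_\ell,t_\ell+\varepsilon^2/d]$. For $t\in[-1,1]$ outside these intervals,

$$\chi(t)\in\{0,\dots,B-1\},\qquad|-1+\varepsilon\chi(t)-t|\le\varepsilon.$$

For uniform $\theta$, a fixed $t$ lies in one of the intervals with probability at most $\varepsilon/d$. So we can fix $\theta$ such that, outside a set of $\nu$-measure at most $\varepsilon$, no coordinate of $x$ lies in them. Call these inputs good.

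Apply Lemma 6 with all $g_i=\chi$, with $\Gamma=2Bd^2/\varepsilon^2$, and with $\eta=cB^{-m}\Gamma^{-2}$.

*Step 2: Packing.* Put $\chi_i=\chi(x_i)$ for $i\le d$ and $\chi_i=0$ for $i>d$. Apply the filter $\sum_{s<m}(z/B)^s$, at a cost of at most $2^m$ in norm. Keep only the positions $\ell m+1$, for $1\le\ell\le m$, and call their entries $y_\ell$. If the constant in $\eta$ is small enough, then

$$\Big|\frac{y_\ell}\eta-\alpha_\ell\Big|\le\frac{B^{1-m}}3,\qquad\alpha_\ell:=\sum_{s=0}^{m-1}B^{-s}\chi_{\ell m-s}.\tag{16}$$

For a good input, $\alpha_\ell$ is a multiple of $B^{1-m}$ in $[0,B)$, and its base-$B$ digits are the quantized coordinates.

*Step 3: Transport.* Apply the filter $(1+z)/2$ exactly $N=d^4$ times. This costs nothing in norm. The resulting entries $h_i$ have generating polynomial

$$H(z)=\Big(\frac{1+z}2\Big)^Nz^{m+1}\sum_{\ell=1}^my_\ell\,(z^m)^{\ell-1}.$$

For $0<z\le1$, the downsampled entries give the linear combination

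$$d\sum_{d\mid i}h_iz^i=H(z)+\sum_{\zeta^d=1,\ \zeta\ne1}H(\zeta z).$$

Since $|1+\zeta z|/2\le\cos(\pi/d)$ in the last sum, that sum is bounded by $dm\cos^N(\pi/d)\,\|y\|_\infty$.

Use the nodes $z_r=1-r/(mN)$, for $1\le r\le m$. At these nodes the prefactor in $H$ is bounded below by an absolute constant, and the numbers $z_r^m$ are separated by $c/N$. Lagrange interpolation therefore gives a matrix, with absolute row sums at most $(CN)^{m+2}$, that maps $\mathfrak D_dh$ to $(I+E)y$, where

$$\|E\|\le(CN)^{m+2}\cos^N(\pi/d)\le\frac12.$$

Composing with $(I+E)^{-1}$ recovers $y$ exactly, by a linear map of norm at most $\exp(Cm\log d)$.

*Step 4: The fully connected layers.* For each digit position, take the linear spline that equals that digit within $B^{1-m}/3$ of every multiple of $B^{1-m}$ in $[0,B)$. Let it be linear between these intervals and constant beyond them. It takes values in $[0,B-1]$, has at most $2B^m$ knots, and has slopes at most $3B^m$.

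The first fully connected layer evaluates these splines at the numbers $y_\ell/\eta$. Rescaling their values by $t\mapsto-1+\varepsilon t$ gives a vector $\tilde x\in[-2,2]^d$. By (16), $\|\tilde x-x\|_\infty\le\varepsilon$ for good inputs. The second layer evaluates $f(x)=g(\tilde x)$.

Both error bounds follow from $|g(\tilde x)-g(x)|\le\mathcal K(g)\|\tilde x-x\|_\infty$. The norm satisfies

$$\mathcal K(f)\le C\,2^m\,e^{Cm\log d}\,\eta^{-1}B^{2m}\,\mathcal K(g)\le\mathcal K(g)\exp\big(C\sqrt d\,\log(d/\varepsilon)\big).$$

This proves Theorem 2. ∎

*Proof of the upper bound in (5):* Take a shallow network $g$ with $\|g-f_*\|_\infty\le d^{-2}$ and $\mathcal K(g)\le4d$, as in Appendix A. Apply Theorem 2 with $\nu=\mu$ and accuracy parameter $d^{-3p}$. Then $\|f-f_*\|_p\le Cd^{-2}$, whereas $\|f_*\|_p\ge cd^{-1/2}$. Also $\log\mathcal K(f)\le C\sqrt d\log d$, with $C$ depending on $p$. This completes the proof of Theorem 1. ∎
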